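# Independent Learning in Graphon Games with Re-Sampling, without Contraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Graphon Game with Re-Sampling (GGR-S), many agents play a stochastic game on a contact network that is redrawn at every step. The existing learning guarantee needs a block model, a coordinator for each block, and enough regularization to make the equilibrium map a contraction. We remove all three requirements for games in which, as in an epidemic, each agent is affected by its neighbors through one number, its exposure. Agents observe only their own states, actions and rewards, and occasionally switch to a smoothed best response. We assume that the population dynamics are stable when policies are frozen. We prove that, over a number of steps polynomial in the accuracy and independent of the population size, play is on average near a Nash equilibrium of the unregularized game. This holds for arbitrary rewards if the graphon is positive semidefinite. It holds on every graphon if agents grow more careful as exposure rises. The results cover SIS epidemics above the epidemic threshold and networks of bounded average degree. When both conditions are dropped, approximating an equilibrium is PPAD-hard, already for SIS games with two actions.

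## 1 Introduction

**Motivating Example.** An infection circulates in a town whose residents meet different people every day. Nobody knows the contact pattern or the transmission rate. People know only which precautions they took and when they fell ill, and now and then they revise their habits. Each revision changes the risk faced by others, who revise theirs in turn. *Does such a population reach an equilibrium, and how long does it take?*

Huo et al. (2023) introduced the GGR-S model to study questions of this kind. They proved that Policy Mirror Ascent learns a regularized equilibrium from a single trajectory when the graphon is a Stochastic Block Model (SBM) and a representative sets the policy of each block. They left general graphons and decentralized learning open.

Their analysis, like that of Yardim et al. (2023) for one population, has two further limitations. I. *Contraction of the policy update.* This is obtained from a regularizer that dominates the Lipschitz constants of the game. The regularizer cannot be sent to zero, so the learned policy may be far from an equilibrium of the original game. II. *Contraction of the population in one step.* This is restrictive for epidemics. It fails in their own numerical example (Section 2.2).

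Other approaches do not close the gap. Aydın and Başar (2026) refine the contraction conditions for several populations. Monotone games can be learned, including on graphons (Zhang et al., 2023) and without regularization (Aydın et al., 2026), but that theory concerns transitions that do not depend on the population. Light (2025) needs neither contraction nor monotonicity when the whole population is summarized by a few numbers. His algorithms search over these numbers using a simulator, whereas a graphon game has a separate exposure for each agent. Yongacoglu et al. (2022) prove asymptotic convergence of independent learners to subjective equilibria. For networked SIS games, Satapathi and Hota (2024) treat myopic agents under degree-based mixing, observe convergence numerically, and leave forward-looking agents open. Some structure is unavoidable, since general mean-field games and general contagion games are PPAD-hard (Yardim et al., 2024; Zhang and Kapoor, 2025).

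We show that the motivating example already has enough structure: contacts are symmetric and exposure is a scalar. Our contributions are as follows.

I. *Hidden Potentials.* We construct two Lyapunov functions for policy revision. One applies to positive semidefinite graphons and arbitrary rewards. The other applies to arbitrary graphons and cautious agents. For the first, the key fact is that stability of the population under frozen policies makes revision a preconditioned gradient step.

II. *Polynomial-Time Independent Learning.* In both cases, one simple algorithm attains time-averaged exploitability $O(\epsilon)$ in the $N$-player game once $N\ge\mathrm{poly}(1/\epsilon)$. It takes $O(\epsilon^{-8})$ steps in the first case and $O(\epsilon^{-5})$ in the second (Theorem 3.5). It uses no simulator, resets, labels or communication, and the graphon needs no regularity. To our knowledge, this is the first such guarantee for graphon games with population-dependent transitions that assumes neither contraction nor Lasry–Lions monotonicity.

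III. *Hardness of the Remaining Case.* On general SBMs, a mixture of cautious and fatalistic agents makes SIS games PPAD-hard at inverse-polynomial accuracy (Theorem 2.9).

Several ingredients have precedents. Our potentials are relatives of the energy functions of symmetric neural networks (Cohen and Grossberg, 1983; Hopfield, 1984) and of pseudo-potentials for static aggregative games (Dubey et al., 2006). Deducing comparative statics from stability is the correspondence principle of Samuelson (1947). Learning in phases with inertia follows Arslan and Yüksel (2017). The hardness proof reduces from a theorem of Bernasconi et al. (2026).

## 2 Graphon Mean-Field Game with Scalar Exposure

We first define the mean-field game and its epidemic instances, and then study it with complete information.

**Notations.** The state and action spaces $\mathcal S,\mathcal A$ are finite, $\gamma\in(0,1)$ is the discount factor, and $\Pi$ is the set of stationary policies $\pi(a|s)$. Distributions are row vectors. Agents $i\in[N]$ have weights $w_i>0$ that sum to one. We write
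$$w(U)=\sum_{i\in U}w_i,\qquad \sigma=\Big(\sum_iw_i^2\Big)^{1/2}.$$
Uniform weights give $\sigma=N^{-1/2}$.

Let $W\in[0,1]^{N\times N}$ be the symmetric matrix of values of a graphon at the agents' labels, diagonal included. Put $(\mathbb Wy)_i=\sum_jW_{ij}w_jy_j$ and $\|y\|_w=\sum_iw_i|y_i|$, so that $\|\mathbb Wy\|_\infty\le\|y\|_w$. For an ensemble $\boldsymbol\mu=(\mu_i)_i$ of signed measures on $\mathcal S$, put $\|\boldsymbol\mu\|=\sum_iw_i\|\mu_i\|_1$.

### 2.1 The Mean-Field Model

Agent $i$ has an infectiousness $g_i:\mathcal S\to[0,1]$, a transition kernel $P_i(\cdot|s,a,z)$ and a reward $R_i(s,a,z)\in[0,1]$. Here $z\in[0,1]$ is its *exposure*. Let $P_i^\pi(z)$ be the transition matrix under the policy $\pi$. For an ensemble of distributions $\boldsymbol\mu$ and a profile $\boldsymbol\pi\in\Pi^N$, the exposures and the population update are
$$z_i(\boldsymbol\mu)=\sum_jW_{ij}w_j\,\mu_jg_j,\qquad(\Gamma_{\boldsymbol\pi}\boldsymbol\mu)_i=\mu_iP_i^{\pi_i}(z_i(\boldsymbol\mu)).$$
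The map $z_i$ is linear, and $|z_i(\boldsymbol\mu)|\le\|\boldsymbol\mu\|$.

For $K$ blocks of sizes $N_k$ and weights $1/(KN_k)$, this is the model of Huo et al. (2023) in which the aggregated impact enters through one linear functional.

We make three assumptions, with a common parameter $\Lambda\ge1$.

**Assumption 1 (Smoothness).** $P_i(\cdot|s,a,z)$ is $C^2$ in $z$, and both derivatives have $\ell_1$ norm at most $\Lambda$. The reward $R_i$ is $\Lambda$-Lipschitz in $z$.

**Assumption 2 (Reachability).** For some $T\le\Lambda$, all entries of $P_i^\pi(z_1)\cdots P_i^\pi(z_T)$ are at least $1/\Lambda$, for all $i,\pi,z_1,\dots,z_T$.

**Assumption 3 (Stability under Frozen Policies).** For all $\boldsymbol\pi,\boldsymbol\mu,\boldsymbol\mu'$ and $t\ge0$,
$$\|\Gamma_{\boldsymbol\pi}^t\boldsymbol\mu-\Gamma_{\boldsymbol\pi}^t\boldsymbol\mu'\|\le\Lambda e^{-t/\Lambda}\|\boldsymbol\mu-\boldsymbol\mu'\|.$$

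The parameter $\Lambda$ may be arbitrarily large. Assumption 3 does not involve rewards or best responses, and it is implied by the one-step condition $L_{pop}<1$ of Huo et al. (2023).

These assumptions are in force throughout. The letter $C$, and the constant in $O(\cdot)$, denote quantities bounded by a polynomial in $\Lambda$, $|\mathcal S|$, $|\mathcal A|$ and $1/(1-\gamma)$. They may change between occurrences and never depend on $N$ or $\epsilon$.

Let $\bar\mu_i(\pi,z)$ be the stationary law of $P_i^\pi(z)$. Define the long-run infectiousness $F_i(\pi,z)=\bar\mu_i(\pi,z)g_i$. By Assumption 3, $\Gamma_{\boldsymbol\pi}$ has a unique fixed point $\boldsymbol\mu^{\boldsymbol\pi}$. Its exposures $z^{\boldsymbol\pi}$ and infectiousness levels $x^{\boldsymbol\pi}$ satisfy
$$x_i^{\boldsymbol\pi}=F_i(\pi_i,z_i^{\boldsymbol\pi}),\qquad z^{\boldsymbol\pi}=\mathbb Wx^{\boldsymbol\pi}.$$

Let $Q_{i,z}^*$ and $V_{i,z}^*$ be the optimal discounted value functions of agent $i$ at constant exposure $z$, without regularization. The *gap* of a policy is
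$$\Delta_i(\pi,z)=\sum_{s,a}\pi(a|s)\big(V^*_{i,z}(s)-Q^*_{i,z}(s,a)\big).$$
From every state, $\pi$ loses at most $\Delta_i(\pi,z)/(1-\gamma)$.

**Definition 2.1 (Mean-Field NE).** A profile $\boldsymbol\pi$ is an $\epsilon$-NE if $\sum_iw_i\Delta_i(\pi_i,z_i^{\boldsymbol\pi})\le\epsilon$.

Our positive results need one of the following two conditions.

**Definition 2.2 (Assortative Graphons and Cautious Agents).** The graphon is *assortative* if the matrix $W$ is positive semidefinite.

Agent $i$ is *$\kappa$-cautious*, where $\kappa\in(0,1]$, if there is a risk index $\varrho_i:\Pi\to\mathbb R$ with the following property. Whenever $t=\varrho_i(\pi)-\varrho_i(\pi')\ge0$, both
$$F_i(\pi,z)-F_i(\pi',z)\quad\text{and}\quad\partial_z\big[\Delta_i(\pi,z)-\Delta_i(\pi',z)\big]$$
lie in $[\kappa t,t/\kappa]$ for almost every $z$.

Assortative graphons include proportionate mixing, random dot product models, Gaussian spatial kernels, and planted partitions that are denser inside blocks. For a cautious agent, the policies that spread more infection become less attractive as exposure rises. In statements about cautious agents, $C$ may also depend polynomially on $1/\kappa$.

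### 2.2 Epidemic Games

**Definition 2.3 (SIS Game).** Fix $\alpha\in(0,1/2)$. The states are healthy ($\mathsf H$) and sick ($\mathsf S$), and $g_i$ is the indicator of $\mathsf S$.

- A sick agent stays sick with probability $q_i\le1-\alpha$.
- A healthy agent falls sick with probability $p_i(a,z)\in[\alpha,1-\alpha]$. This function is $C^2$, nondecreasing and concave in $z$, with both derivatives bounded by $1/\alpha$.
- At every attainable exposure $z\le(\mathbb W\mathbf 1)_i$, we have $p_i(a,z)\le q_i$.
- Rewards are $(1/\alpha)$-Lipschitz in $z$.

Agent $i$ has *proportional protection* if the following also hold. First, $p_i(a,z)=\beta_i(a)\psi_i(z)$ with $\beta_i,\psi_i\in(0,1]$ and $\alpha\le\psi_i'\le1/\alpha$. Second, its rewards do not depend on $z$, and $\max_aR_i(\mathsf H,a)\ge\max_aR_i(\mathsf S,a)+\alpha$. Third, $\gamma\ge\alpha$.

**Proposition 2.4 (SIS Games Satisfy the Assumptions).** On every graphon, an SIS game satisfies Assumptions 1–3 with $\Lambda=\mathrm{poly}(1/\alpha)$. An agent with proportional protection is $\kappa$-cautious with $1/\kappa=\mathrm{poly}(1/\alpha)$.

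*Proof:* See Section A.5 of the Appendix.

The definition allows epidemics on either side of the epidemic threshold.

After rescaling its rewards, the masking example of Huo et al. (2023) is an SIS game. It has $q_i=0.7$, infection probabilities $0.1+0.8z$ and $0.3+0.55z$, and exposures at most $0.5$. In their notation $p_s\ge1.2$ and $p_a\ge0.4$, so $L_{pop}=p_s/2+p_a+p_\mu>1$ and their theorem does not apply. Its block matrix has leading principal minors $0.5$, $0.14$ and $0.023$. It is therefore assortative, and our results apply.

### 2.3 Potentials and Hardness with Complete Information

In this subsection, $\boldsymbol\pi$ and $\boldsymbol\pi'$ are profiles that agree outside a set $U$ of agents. Write $(x,z)=(x^{\boldsymbol\pi},z^{\boldsymbol\pi})$ and $(x',z')=(x^{\boldsymbol\pi'},z^{\boldsymbol\pi'})$. The direct effect of the revision, before exposures adjust, is
$$d_i=F_i(\pi_i',z_i)-F_i(\pi_i,z_i).$$

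**Lemma 2.5 (Sensitivity of Exposures).** $\|z'-z\|_\infty\le C\|\mathbb Wd\|_\infty\le Cw(U)$.

*Proof:* See Section A.1 of the Appendix.

If $W$ is assortative, write $W_{ij}=\langle e_i,e_j\rangle$ with Euclidean vectors $|e_i|\le1$. For $y\in\mathbb R^N$, put $[y]=\sum_iw_iy_ie_i$. Then
$$(\mathbb Wy)_i=\langle e_i,[y]\rangle,\qquad\|\mathbb Wy\|_\infty\le|[y]|\le\|y\|_w.\tag{1}$$
The feedback of the population on itself is described by the symmetric matrix
$$\mathbf B=\sum_iw_i\,\partial_zF_i(\pi_i,z_i)\,e_ie_i^\top.$$

**Lemma 2.6 (Stability Implies Positivity).** If $W$ is assortative, then $C^{-1}I\preceq I-\mathbf B\preceq CI$ for every profile.

*Proof:* See Section A.2 of the Appendix.

For $\epsilon\in(0,1)$, define the smoothed best response by
$$\mathrm{Soft}(Q)(a|s)=(1-\epsilon)\frac{\exp(Q(s,a)/\epsilon)}{\sum_b\exp(Q(s,b)/\epsilon)}+\frac{\epsilon}{|\mathcal A|}.$$
Let $\varphi_i(u)=F_i(\mathrm{Soft}(Q^*_{i,u}),u)$, and write $\varphi(z)=(\varphi_i(z_i))_i$. The functions $\varphi_i$ need not be monotone. Define
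$$\Psi(\boldsymbol\pi)=\tfrac12|[x]|^2-\sum_iw_i\int_0^{z_i}\varphi_i(u)\,du,\qquad G=[x-\varphi(z)].$$

**Proposition 2.7 (Potential for Assortative Graphons).** If $W$ is assortative, then $|\Psi|\le1$, $|G|\le1$, and
$$\Psi(\boldsymbol\pi')-\Psi(\boldsymbol\pi)\le\big\langle G,(I-\mathbf B)^{-1}[d]\big\rangle+Cw(U)^2|G|^2+\frac C\epsilon\,|[d]|^2.$$

*Proof:* See Section A.3 of the Appendix.

If each agent adopts its smoothed best response with probability $\eta$, then $\mathbb E[d]$ is mapped by $[\,\cdot\,]$ to $-\eta G$. By Lemma 2.6, the mean of the leading term is then at most $-\eta|G|^2/C$. This holds however strongly the agents react to one another.

**Proposition 2.8 (Potential for Cautious Agents).** Let $W$ be arbitrary and let all agents be $\kappa$-cautious. There is a function $\Phi$ on profiles such that $|\Phi|\le C$ and
$$\Phi(\boldsymbol\pi')-\Phi(\boldsymbol\pi)\le\sum_{i\in U}w_i\Big(\kappa^{-2}\Delta_i(\pi_i',z_i)-\kappa^2\Delta_i(\pi_i,z_i)\Big)+Cw(U)^2.$$

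*Proof:* See Section A.4 of the Appendix.

The two conditions cannot both be dropped.

**Theorem 2.9 (Hardness).** Finding an $\epsilon$-NE of an SIS game on an SBM with $K$ blocks is PPAD-hard for $\epsilon=1/\mathrm{poly}(K)$. This holds with two actions, $\alpha=1/8$, $\gamma=1/2$, affine infection probabilities, rewards independent of $z$, uniform weights, and blocks of any common size.

*Proof:* See Section A.6 of the Appendix.

The hard instances contain two kinds of agents. Some have proportional protection. The others are fatalists, who give up protection when exposure is high.

## 3 Independent Learning with Re-Sampling

We now turn to the finite game. The agents know nothing about $W$ or about one another, and they do not know their own kernels or rewards.

### 3.1 The $N$-Player Model

**Definition 3.1 (GGR-S with Scalar Exposure).** At each step the agents choose actions, and a fresh graph with independent edges is drawn. Given the graph and the actions, the agents move independently. We allow either of two schemes.

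- *Dense contacts.* Each pair $\{i,j\}$ is joined with probability $W_{ij}$. Agent $i$ moves and is paid according to $P_i$ and $R_i$, evaluated at $Z_i=\sum_{j\sim i}w_jg_j(s^j)$.
- *Bounded average degree.* Weights are uniform and $g_i$ takes values in $\{0,1\}$. Each pair is joined with probability $\bar dW_{ij}/N$, where $\bar d\le\min(\Lambda,N)$. An agent's transition law and its reward in $[0,1]$ are arbitrary functions of its state, its action, and its number of infectious neighbors. The functions $P_i$ and $R_i$ at exposure $z$ are defined by averaging over a $\mathrm{Poisson}(\bar dz)$ number of such neighbors.

The *exploitability* $\mathcal E_i(\boldsymbol\pi,\mathbf s)$ is the largest gain in expected discounted reward that agent $i$ can obtain by deviating from $\boldsymbol\pi$ when the game starts from the state vector $\mathbf s$. A deviation may depend on the entire history of all agents.

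### 3.2 Dynamics under a Frozen Profile

Fix a profile $\boldsymbol\pi$ and any initial state vector. Let $\hat{\boldsymbol\mu}_t$ be the ensemble of point masses at the states $\mathbf s_t$. The first result is uniform in time, although $\Gamma_{\boldsymbol\pi}$ need not be a contraction.

**Proposition 3.2 (Exposures Settle).** Suppose that all agents, except possibly one, follow $\boldsymbol\pi$. Then for all $i$ and $t$,
$$\|z_i(\hat{\boldsymbol\mu}_t)-z_i^{\boldsymbol\pi}\|_{L^2}\le C(\sigma+e^{-t/C}).$$

*Proof:* See Section B.1 of the Appendix.

Now let everyone follow $\boldsymbol\pi$ for $n$ steps. Agent $i$ forms an empirical MDP from its own transition frequencies and mean rewards. Unvisited state–action pairs receive a self-loop and reward zero. Let $\hat Q_i$ be the optimal $Q$-function of this MDP.

**Lemma 3.3 (Estimation from One's Own Path).** If $\pi_i(a|s)\ge\epsilon/|\mathcal A|$ for all $s,a$, then
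$$\mathbb E\|\hat Q_i-Q^*_{i,z_i^{\boldsymbol\pi}}\|_\infty^2\le C\xi^2,\qquad\xi:=\sigma+(\epsilon n)^{-1/2}.$$

*Proof:* See Section B.2 of the Appendix.

**Lemma 3.4 (From Gaps to Exploitability).** For every agent $i$,
$$\mathbb E\,\mathcal E_i(\boldsymbol\pi,\mathbf s_n)\le C\big(\Delta_i(\pi_i,z_i^{\boldsymbol\pi})+\sigma+e^{-n/C}\big).$$

*Proof:* See Section B.3 of the Appendix.

### 3.3 Sample-Based Learning with Independent Agents

> **Algorithm 1: Independent Best Response with Inertia** (run by each agent $i$)
>
> **Require:** accuracy $\epsilon$, epoch length $n$, revision probability $\eta$, and any policy with $\pi_i^0(a|s)\ge\epsilon/|\mathcal A|$.
>
> For $m=0,1,2,\dots$:
> 1. Follow $\pi_i^m$ for $n$ steps, continuing from the current state.
> 2. Compute $\hat Q_i$ from the agent's own states, actions and rewards in these steps.
> 3. Toss a private coin. With probability $\eta$, set $\pi_i^{m+1}=\mathrm{Soft}(\hat Q_i)$. Otherwise set $\pi_i^{m+1}=\pi_i^m$.

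Write $\Delta_i^m=\Delta_i(\pi_i^m,z_i^{\boldsymbol\pi^m})$. Let $\mathcal E_i^m$ be the exploitability of $\boldsymbol\pi^m$ from the state vector at the end of epoch $m$.

**Theorem 3.5 (Independent Learning in GGR-S).** Suppose that Assumptions 1–3 hold, with either scheme of Definition 3.1. There is $c\in(0,1)$ with $1/c\le C$ such that, for every $\epsilon\in(0,1)$ and all initial states, Algorithm 1 with $\eta=c\epsilon$ satisfies the following.

**I.** If $W$ is assortative, $n\ge\epsilon^{-5}$ and $M\ge\epsilon^{-3}$, then for every agent $i$,
$$\frac1M\sum_{m<M}\mathbb E\big[\Delta_i^m+\mathcal E_i^m\big]\le C\Big(\epsilon+\frac\sigma\epsilon\Big).$$

**II.** If $W$ is arbitrary, all agents are $\kappa$-cautious, $n\ge\epsilon^{-3}$ and $M\ge\epsilon^{-2}$, then
$$\frac1M\sum_{m<M}\sum_iw_i\,\mathbb E\big[\Delta_i^m+\mathcal E_i^m\big]\le C(\epsilon+\sigma).$$

*Proof:* See Section C of the Appendix.

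With uniform weights, the error is $O(\epsilon)$ once $N\ge\epsilon^{-4}$ in case I and $N\ge\epsilon^{-2}$ in case II. No block needs to be large, and all agents may be different. Since the initial condition is arbitrary, the bounds hold on every window of $M$ consecutive epochs.

By Proposition 2.4, independent agents learn every SIS game on an assortative graphon. They learn SIS games with proportional protection on every graphon. By Theorem 2.9, no algorithm running in time $\mathrm{poly}(N,1/\epsilon)$ achieves either bound for all SIS games, unless every problem in PPAD has a randomized polynomial-time algorithm.

## 4 Discussion

With scalar exposure, contraction of the policy update can be replaced by assortative mixing or by cautious behavior. In these two settings we answer both questions left by Huo et al. (2023), and the equilibrium learned is that of the unregularized game.

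Our theorem does not contain theirs. They allow vector-valued impacts and require less smoothness and reachability. Under contraction they also obtain a last-iterate bound and a better exponent of $\epsilon$. Our bounds are time averages, and we do not claim that the exponents are optimal. In particular, the population error in case I is $O(N^{-1/4})$ after optimizing $\epsilon$, and we do not know whether $O(N^{-1/2})$ is possible. Populations that oscillate under frozen policies remain outside the analysis.

## References

Anagnostides, I., Panageas, I., Sandholm, T., and Yan, J. (2026). The computational complexity of team zero-sum games. arXiv:2606.16139.

Arslan, G. and Yüksel, S. (2017). Decentralized Q-learning for stochastic teams and games. *IEEE Trans. Automatic Control*, 62.

Aydın, U. and Başar, T. (2026). Variational contraction conditions for iterative algorithms in multi-population discrete-time regularized mean-field games. arXiv:2605.23906.

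Aydın, U., Başar, T., and Saldi, N. (2026). Monotone inclusion approach to weakly monotone discrete-time finite-horizon mean-field games. arXiv:2608.15079.

Bernasconi, M., Castiglioni, M., Celli, A., and Hollender, A. (2026). The complexity of min-max optimization for quadratic polynomials. arXiv:2606.17000.

Cohen, M. A. and Grossberg, S. (1983). Absolute stability of global pattern formation and parallel memory storage by competitive neural networks. *IEEE Trans. Systems, Man, and Cybernetics*, 13.

Dubey, P., Haimanko, O., and Zapechelnyuk, A. (2006). Strategic complements and substitutes, and potential games. *Games and Economic Behavior*, 54.

Hopfield, J. J. (1984). Neurons with graded response have collective computational properties like those of two-state neurons. *PNAS*, 81.

Huo, P., Peralta, O., Guo, J., Xie, Q., and Minca, A. (2023). Reinforcement learning for SBM graphon games with re-sampling. arXiv:2310.16326.

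Lajmanovich, A. and Yorke, J. A. (1976). A deterministic model for gonorrhea in a nonhomogeneous population. *Mathematical Biosciences*, 28.

Le Cam, L. (1960). An approximation theorem for the Poisson binomial distribution. *Pacific J. Mathematics*, 10.

Light, B. (2025). Computing and learning stationary mean field equilibria with low-dimensional interactions: Algorithms and applications. arXiv:2502.12024, revised 2026.

Samuelson, P. A. (1947). *Foundations of Economic Analysis*. Harvard University Press.

Satapathi, A. and Hota, A. R. (2024). Game-theoretic protection adoption against networked SIS epidemics. arXiv:2407.03126.

Yardim, B., Cayci, S., Geist, M., and He, N. (2023). Policy mirror ascent for efficient and independent learning in mean field games. *ICML*.

Yardim, B., Goldman, A., and He, N. (2024). When is mean-field reinforcement learning tractable and relevant? *AAMAS*.

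Yongacoglu, B., Arslan, G., and Yüksel, S. (2022). Independent learning in mean-field games: Satisficing paths and convergence to subjective equilibria. arXiv:2209.05703.

Zhang, F., Tan, V. Y. F., Wang, Z., and Yang, Z. (2023). Learning regularized monotone graphon mean-field games. arXiv:2310.08089.

Zhang, Y. and Kapoor, S. (2025). Equilibrium and selfish behavior in network contagion. arXiv:2503.00078.

# Appendix

## A The Game with Complete Information

We begin with standard single-agent estimates. Policies are compared in the norm $\max_s\|\pi(\cdot|s)-\pi'(\cdot|s)\|_1$.

**Lemma A.1.** For every agent $i$:

(a) If $\nu$ has total mass zero, then $\|\nu P_i^\pi(z_1)\cdots P_i^\pi(z_t)\|_1\le Ce^{-t/C}\|\nu\|_1$.

(b) All entries of $\bar\mu_i(\pi,z)$ are at least $1/\Lambda$. The function $F_i$ is $C$-Lipschitz in $\pi$, and $|\partial_zF_i|,|\partial_z^2F_i|\le C$.

(c) $Q^*_{i,z}$ and $\Delta_i(\pi,z)$ are bounded by $C$ and are $C$-Lipschitz in $z$.

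(d) $\mathrm{Soft}$ is $(2/\epsilon)$-Lipschitz for the sup norm, and $\Delta_i(\mathrm{Soft}(Q),z)\le C(\epsilon+\|Q-Q^*_{i,z}\|_\infty)$.

*Proof.* By Assumption 2, each block of $T$ factors contracts vectors of mass zero by a factor at most $1-1/\Lambda$. This gives (a).

For (b), abbreviate $P=P_i^\pi(z)$. The lower bound follows from $\bar\mu=\bar\mu P^T$. Differentiating $\bar\mu=\bar\mu P$ in $z$ gives
$$\bar\mu'=\sum_{k\ge0}\bar\mu P'P^k,\qquad\bar\mu''=\sum_{k\ge0}(2\bar\mu'P'+\bar\mu P'')P^k.\tag{2}$$
For a second kernel $\tilde P$ with stationary law $\tilde\mu$, we have $\tilde\mu-\bar\mu=\sum_k\tilde\mu(\tilde P-P)P^k$. Part (a) bounds all three series.

Part (c) holds because the Bellman operator is a $\gamma$-contraction that is $C$-Lipschitz in $z$ on functions bounded by $1/(1-\gamma)$.

For (d), softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$. At temperature $\epsilon$, it loses at most $\epsilon\log|\mathcal A|$ against the maximum of $Q(s,\cdot)$. Replacing $Q$ by $Q^*_{i,z}$ costs at most $2\|Q-Q^*_{i,z}\|_\infty$ per state. The uniform component costs $O(\epsilon)$. ∎

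### A.1 Proof for Lemma 2.5

Put $\mu_i=\bar\mu_i(\pi_i',z_i)$. Then $z(\boldsymbol\mu)=z+\mathbb Wd$. Since $\mu_i$ is invariant under $P_i^{\pi_i'}(z_i)$, Assumption 1 gives
$$\|\Gamma_{\boldsymbol\pi'}\boldsymbol\mu-\boldsymbol\mu\|\le\Lambda\|\mathbb Wd\|_\infty.$$
By Assumption 3,
$$\|\boldsymbol\mu^{\boldsymbol\pi'}-\boldsymbol\mu\|\le\sum_{t\ge0}\|\Gamma_{\boldsymbol\pi'}^{t+1}\boldsymbol\mu-\Gamma_{\boldsymbol\pi'}^t\boldsymbol\mu\|\le C\|\mathbb Wd\|_\infty.$$
Hence $\|z'-z-\mathbb Wd\|_\infty\le C\|\mathbb Wd\|_\infty$. Finally, $\|\mathbb Wd\|_\infty\le\|d\|_w\le w(U)$. ∎

### A.2 Proof for Lemma 2.6

Write $P_i=P_i^{\pi_i}(z_i)$ and $b_i=\mu_i^{\boldsymbol\pi}\,\partial_zP_i^{\pi_i}(z_i)$. The vector $b_i$ has mass zero and $\|b_i\|_1\le\Lambda$.

By Lemma A.1(b), the fixed point is interior. The derivative $J$ of $\Gamma_{\boldsymbol\pi}$ there acts on ensembles whose components have mass zero, by
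$$(J\boldsymbol\nu)_i=\nu_iP_i+z_i(\boldsymbol\nu)\,b_i.$$
Assumption 3 gives $\|J^t\|\le\Lambda e^{-t/\Lambda}$. Therefore $\|(\lambda-J)^{-1}\|\le C$ for every real $\lambda\ge1$.

For such $\lambda$, define
$$h_i(\lambda)=\sum_{k\ge0}\lambda^{-k-1}b_iP_i^k,\qquad\mathbf B(\lambda)=\sum_iw_i\,\big(h_i(\lambda)g_i\big)\,e_ie_i^\top.$$
Then $h_i(\lambda)(\lambda-P_i)=b_i$. By Lemma A.1(a), the symmetric matrix $\mathbf B(\lambda)$ is continuous in $\lambda$ and has norm at most $C/\lambda$. By (2), $\mathbf B(1)=\mathbf B$. This proves the upper bound.

Suppose that $\mathbf B(\lambda)v=\theta v$ with $v\ne0$ and $\theta\ne0$. Put $u_i=\langle e_i,v\rangle$, so that $u\ne0$, and put $\nu_i=u_ih_i(\lambda)$. Then
$$z_i(\boldsymbol\nu)=\langle e_i,\mathbf B(\lambda)v\rangle=\theta u_i,\qquad\big((\lambda-J)\boldsymbol\nu\big)_i=(1-\theta)u_ib_i.$$
The resolvent bound now gives
$$|\theta|\,\|u\|_\infty\le\|\boldsymbol\nu\|\le C_1|1-\theta|\,\|u\|_\infty$$
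for some $C_1\le C$ independent of $\lambda$. So no $\mathbf B(\lambda)$ has an eigenvalue in the interval $(C_1/(C_1+1),\,1]$.

The largest eigenvalue of $\mathbf B(\lambda)$ is continuous in $\lambda$ and tends to zero as $\lambda\to\infty$. It cannot cross that interval. At $\lambda=1$ it is therefore at most $C_1/(C_1+1)$. ∎

### A.3 Proof for Proposition 2.7

The bounds on $\Psi$ and $G$ follow from (1), since $x_i$, $z_i$ and $\varphi_i$ lie in $[0,1]$.

By Lemma A.1, $\varphi_i$ is $(C/\epsilon)$-Lipschitz. Extend it to $\mathbb R$ by its values at the endpoints, and set
$$E(v)=\tfrac12|v|^2-\sum_iw_i\int_0^{\langle e_i,v\rangle}\varphi_i(u)\,du.$$
Let $v=[x]$ and $v'=[x']$. By (1), $\Psi(\boldsymbol\pi)=E(v)$, $\Psi(\boldsymbol\pi')=E(v')$ and $\nabla E(v)=G$. The gradient of $E$ is $(C/\epsilon)$-Lipschitz.

Put $u=z'-z$ and $D=[d]$. Lemma 2.5 and (1) give $\|u\|_\infty\le C|D|$ and $|D|\le w(U)$. By Lemma A.1(b),
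$$x_i'-x_i=d_i+\partial_zF_i(\pi_i,z_i)\,u_i+O\big((\mathbf 1_{i\in U}+\|u\|_\infty)\|u\|_\infty\big).$$
Apply $[\,\cdot\,]$ and use $u_i=\langle e_i,v'-v\rangle$. This gives $(I-\mathbf B)(v'-v)=D+O(w(U)|D|)$. By Lemma 2.6,
$$v'-v=(I-\mathbf B)^{-1}D+O(w(U)|D|),\qquad|v'-v|\le C|D|.$$
Consequently
$$E(v')-E(v)\le\langle G,(I-\mathbf B)^{-1}D\rangle+Cw(U)|G||D|+\frac C\epsilon|D|^2.$$
The claim follows from $w(U)|G||D|\le w(U)^2|G|^2+|D|^2$. ∎

### A.4 Proof for Proposition 2.8

*Step 1: an auxiliary cost for each agent.* Drop the index $i$. Let $\pi^*_u$ be the first deterministic policy, in a fixed ordering, that is optimal at exposure $u$. Put $\varphi^*(u)=F(\pi^*_u,u)$.

The function $u\mapsto\varrho(\pi_u^*)$ is nonincreasing. Indeed, suppose that $u<u'$ and $\varrho(\pi^*_{u'})>\varrho(\pi^*_u)$. Then $\Delta(\pi^*_{u'},\cdot)-\Delta(\pi^*_u,\cdot)$ is strictly increasing. But it is nonnegative at $u$ and nonpositive at $u'$, a contradiction.

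Fix $\pi$. At almost every $u\in(0,1)$, the gaps of $\pi$ and of all deterministic policies are differentiable. At such a point the derivative of $\Delta(\pi_u^*,\cdot)$ vanishes, because this function has a minimum there. Apply Definition 2.2 to $\pi$ and $\pi_u^*$. For almost every $u$, the numbers
$$\partial_z\Delta(\pi,u)\quad\text{and}\quad F(\pi,u)-\varphi^*(u)$$
have the sign of $\varrho(\pi)-\varrho(\pi^*_u)$, and their absolute values are within a factor $\kappa^{-2}$ of each other.

Let $u_\pi=\sup\{u:\varrho(\pi_u^*)>\varrho(\pi)\}$, with $\sup\emptyset=0$. Both numbers are nonpositive below $u_\pi$ and nonnegative above it. Define
$$\tilde\Delta(\pi,z)=\Delta(\pi,u_\pi)+\int_{u_\pi}^z\big(F(\pi,u)-\varphi^*(u)\big)\,du.$$
Comparing with $\Delta(\pi,z)=\Delta(\pi,u_\pi)+\int_{u_\pi}^z\partial_z\Delta(\pi,u)\,du$ gives
$$\kappa^2\Delta\le\tilde\Delta\le\kappa^{-2}\Delta.\tag{3}$$
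The cost $L(\pi,z)=\tilde\Delta(\pi,z)+\int_0^z\varphi^*(u)\,du$ is bounded by $C$ and satisfies $\partial_zL=F$.

*Step 2: the potential.* Set
$$\Phi(\boldsymbol\pi)=\sum_iw_i\Big(L_i(\pi_i,z_i)-\tfrac12x_iz_i\Big).$$
Let $u=z'-z$. Symmetry of $W$ gives $\sum_iw_ix_iz_i'=\sum_iw_ix_i'z_i$, and hence
$$\sum_iw_i(x_i'z_i'-x_iz_i)=\sum_iw_i(x_i'+x_i)u_i.$$
Also $L_i(\pi_i',z_i')-L_i(\pi_i',z_i)=x_i'u_i+O(u_i^2)$. Therefore
$$\Phi(\boldsymbol\pi')-\Phi(\boldsymbol\pi)=\sum_{i\in U}w_i\big(\tilde\Delta_i(\pi_i',z_i)-\tilde\Delta_i(\pi_i,z_i)\big)+\tfrac12\sum_iw_i(x_i'-x_i)u_i+O(\|u\|_\infty^2).$$
By Lemma 2.5, $\|u\|_\infty\le Cw(U)$. It follows that $\|x'-x\|_w\le\|d\|_w+C\|u\|_\infty\le Cw(U)$. So the last two terms are $O(w(U)^2)$, and (3) bounds the first. ∎

### A.5 Proof for Proposition 2.4

Assumptions 1 and 2 are immediate, with $T=1$.

*Stability.* We use monotonicity and concavity, in the spirit of Lajmanovich and Yorke (1976). Identify an ensemble with its vector $y\in[0,1]^N$ of sickness probabilities. Let $p_i$ be the infection probability averaged over $\pi_i(\cdot|\mathsf H)$. The update and its Jacobian are
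$$f_i(y)=q_iy_i+(1-y_i)\,p_i((\mathbb Wy)_i),\qquad J(y)=A(y)+B(y)\mathbb W,$$
where $A=\mathrm{diag}(q_i-p_i)$ and $B=\mathrm{diag}((1-y_i)p_i')$. The diagonal entries of $A$ lie in $[0,1-\alpha]$, and those of $B$ lie in $[0,1/\alpha]$. Also $\alpha\le f_i\le1$.

Concavity gives $zp_i'(z)\le p_i(z)-\alpha$. Therefore
$$(J(y)y)_i\le f_i(y)-p_iy_i-\alpha(1-y_i)\le f_i(y)-\alpha\le(1-\alpha)f_i(y).$$
Along an orbit $y_0,y_1,\dots$, write $J_k=J(y_k)$, and similarly $A_k,B_k$. These matrices are nonnegative, so $J_{t-1}\cdots J_k\,y_k\le(1-\alpha)^{t-k}y_t$ entrywise. For $k\ge1$ we have $y_k\ge\alpha\mathbf 1$, and thus
$$\|J_{t-1}\cdots J_k\|_{\infty\to\infty}\le(1-\alpha)^{t-k}/\alpha.$$

Expand the full product according to the first step at which $\mathbb W$ is used:
$$J_{t-1}\cdots J_0=A_{t-1}\cdots A_0+\sum_{k<t}J_{t-1}\cdots J_{k+1}\,B_k\mathbb W\,A_{k-1}\cdots A_0.$$
We have $\|\mathbb Wy\|_\infty\le\|y\|_w\le\|y\|_\infty$. So the operator norm of this product for $\|\cdot\|_w$ is at most
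$$(1-\alpha)^t+t(1-\alpha)^{t-1}/\alpha^2.$$
Integrating along segments of initial conditions gives Assumption 3.

*Caution.* Drop the index $i$ and take $\varrho(\pi)=\sum_a\pi(a|\mathsf H)\beta(a)$. Then $F=\varrho\psi/(1-q+\varrho\psi)$. Since $\psi\ge\alpha$, the derivative of this expression in $\varrho$ lies in $[\alpha^2/4,1/\alpha]$.

Let $\ell(a)=R(\mathsf H,a)-\max_bR(\mathsf S,b)$ and $Y=V_z^*(\mathsf H)-V_z^*(\mathsf S)$. In any SIS game whose rewards do not depend on $z$, the Bellman equations give
$$V_z^*(\mathsf H)-Q_z^*(\mathsf H,a)=\big(1-\gamma q+\gamma p(a,z)\big)(Y-Y_a),\qquad Y_a:=\frac{\ell(a)}{1-\gamma q+\gamma p(a,z)}.\tag{4}$$
Thus $Y=\max_aY_a$.

The denominators lie in $[\alpha,2]$. Under proportional protection, $Y\ge\alpha/2$, so every maximizing action has $\ell(a)\ge\alpha^2/2$. Put $\Theta=\gamma\psi Y$. For almost every $z$ and a maximizing action $a$,
$$\Theta'=\frac{\gamma\,\ell(a)(1-\gamma q)\,\psi'}{(1-\gamma q+\gamma\beta(a)\psi)^2}\in\big[\alpha^5/8,\ \alpha^{-2}\big].$$
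Finally, $\Delta(\pi,z)-\Delta(\pi',z)$ equals $(\varrho(\pi)-\varrho(\pi'))\Theta(z)$ plus a term independent of $z$. So $\kappa=\alpha^5/8$ suffices. ∎

### A.6 Proof for Theorem 2.9

Given signs $s_k\in\{\pm1\}$, call $y\in[0,1]^n$ *$\tau$-stationary* for $f$ if
$$s_k\,\partial_kf(y)\,(y'-y_k)\le\tau\qquad\text{for all }k\text{ and all }y'\in[0,1].$$
We use Theorem 5.1 of Bernasconi et al. (2026): finding such a point is PPAD-hard for multilinear polynomials $f$ of degree two with coefficients in $[-1,1]$ and $\tau=1/\mathrm{poly}(n)$. Anagnostides et al. (2026) obtained a similar result concurrently. All constants in this proof are absolute.

*Step 1: positive interactions.* Let $K=2n$, and add $n$ variables with signs $-1$. Put
$$S(y)=\sum_{k\le K}y_k-n,\qquad\tilde f=f+S^2.$$
Then $\nabla\tilde f(y)=Ay+b$. The matrix $A$ is symmetric with entries in $[1,3]$, and $|b_k+K|\le1$.

Let $y$ be $\tau$-stationary for $\tilde f$. For $k>n$ we have $2Sy_k\le\tau$ and $-2S(1-y_k)\le\tau$. Moreover,
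$$-\sum_{k>n}(1-y_k)\le S\le\sum_{k>n}y_k.$$
Together these give $2S^2\le n\tau$. So the first $n$ coordinates of $y$ are $(\tau+\sqrt{2n\tau})$-stationary for $f$.

*Step 2: the game.* Take $K$ equal blocks with connection probabilities $\delta A_{kl}/3$, where $\delta\in(0,1)$. Let $q_i=\gamma=1/2$. Action $0$ is protection. In block $k$, set
$$p(0,z)=\frac{1+z}8,\qquad p(1,z)=\begin{cases}(1+z)/4,&s_k=-1,\\ 1/4,&s_k=+1.\end{cases}$$
Define
$$\vartheta_k(z)=\frac{3+2p(0,z)}{3+2p(1,z)},\qquad\theta_k=\frac{\delta}{3K}\Big(\frac15\sum_lA_{kl}-\frac2{15}b_k\Big)\in[0,1].$$
In the two cases, $\vartheta_k$ equals $(13+z)/(14+2z)$ and $(13+z)/14$. In both, $s_k\vartheta_k'\ge1/22$ on $[0,1]$.

The rewards are $R(\mathsf S,\cdot)=0$, $R(\mathsf H,1)=1$ and $R(\mathsf H,0)=\vartheta_k(\theta_k)$. This is an SIS game with $\alpha=1/8$. In (4),
$$Y_1-Y_0=\frac{4\,(\vartheta_k(z)-\vartheta_k(\theta_k))}{3+2p(0,z)}.$$
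So action $1$ is optimal in state $\mathsf H$ exactly when $s_k(z-\theta_k)\ge0$, and the worse action has gap at least $|z-\theta_k|/C$. For an agent $i$ in block $k$, put $\rho_i=\pi_i(1|\mathsf H)$. Then
$$\max_{y'\in[0,1]}s_k(z-\theta_k)(y'-\rho_i)\le C\Delta_i(\pi_i,z).\tag{5}$$

*Step 3: decoding.* Put $\tilde\rho_i=6\rho_i/(5+\rho_i)\in[0,1]$. Then $F_i(\pi_i,0)=\frac15+\frac2{15}\tilde\rho_i$. Since $\tilde\rho_i\le\frac65\rho_i$ and $1-\tilde\rho_i\le1-\rho_i$, inequality (5) also holds with $\tilde\rho_i$ in place of $\rho_i$. Let $y_k$ be the average of $\tilde\rho_i$ over block $k$.

All exposures are at most $\delta$, so $x_i^{\boldsymbol\pi}=F_i(\pi_i,0)+O(\delta)$. The common exposure $z_k$ of block $k$ therefore satisfies
$$z_k-\theta_k=\frac{2\delta}{45K}(Ay+b)_k+O(\delta^2).$$
At a $\delta^2$-NE, the average gap in each block is at most $K\delta^2$. Averaging (5) over block $k$ shows that $y$ is $O(K^2\delta)$-stationary for $\tilde f$. By Step 1, a sufficiently small inverse polynomial $\delta$ completes the reduction. ∎

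## B Analysis of the Re-Sampled Dynamics

**Lemma B.1 (One Step).** Condition on the history up to and including $\mathbf s_t$. Under either scheme:

(a) Given also the action of agent $i$, the law of $s^i_{t+1}$ and the mean of its reward are within $C\sigma$ of $P_i$ and $R_i$ evaluated at $z_i(\hat{\boldsymbol\mu}_t)$.

(b) If agents $i\ne j$ follow policies in $\Pi$ and $|f|,|f'|\le1$, then $|\mathrm{Cov}(f(s^i_{t+1}),f'(s^j_{t+1}))|\le C\sigma^2$.

*Proof.* (a) In the dense scheme, $Z_i$ has variance at most $\sigma^2$. Its mean is within $w_i\le\sigma$ of $z_i(\hat{\boldsymbol\mu}_t)$. Now apply Assumption 1.

For bounded average degree, we use the inequality of Le Cam (1960). A sum of independent $\mathrm{Bernoulli}(p_j)$ variables is within $\sum_jp_j^2$, in total variation, of the Poisson law with the same mean. Here this is at most $\bar d^2/N$. The missing self-loop changes the mean by at most $\bar d/N$.

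(b) Given the indicator of the edge $\{i,j\}$, the two next states are independent. So the covariance equals that of the two conditional means. In the dense scheme, the edge changes these means by at most $\Lambda w_j$ and $\Lambda w_i$, and $w_iw_j\le\sigma^2$. In the other scheme, the indicator has variance at most $\bar d/N\le\Lambda\sigma^2$. ∎

### B.1 Proof for Proposition 3.2

Write $\Gamma=\Gamma_{\boldsymbol\pi}$. By Assumption 3, $|z_i(\Gamma^t\hat{\boldsymbol\mu}_0)-z_i^{\boldsymbol\pi}|\le2\Lambda e^{-t/\Lambda}$. We use the standard telescoping along the mean-field flow:
$$z_i(\hat{\boldsymbol\mu}_t)-z_i(\Gamma^t\hat{\boldsymbol\mu}_0)=\sum_{k<t}\Big(z_i(\Gamma^{\ell}\hat{\boldsymbol\mu}_{k+1})-z_i(\Gamma^{\ell+1}\hat{\boldsymbol\mu}_k)\Big),\qquad\ell=t-k-1.$$
It suffices to bound the $k$-th term in $L^2$ by $C\sigma(1+\ell)e^{-\ell/C}$.

Condition on the history up to $\mathbf s_k$. Then $\boldsymbol\mu_r=\Gamma^{r+1}\hat{\boldsymbol\mu}_k$ is deterministic. Propagate $\hat{\boldsymbol\mu}_{k+1}$ using the exposures of this orbit:
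$$\nu_{r,j}=\hat\mu_{k+1,j}\,T_{r,j},\qquad T_{r,j}=P_j^{\pi_j}(z_j(\boldsymbol\mu_0))\cdots P_j^{\pi_j}(z_j(\boldsymbol\mu_{r-1})).$$
Since $\mu_{r,j}=\mu_{0,j}T_{r,j}$, we have
$$z_i(\boldsymbol\nu_r)-z_i(\boldsymbol\mu_r)=\sum_jW_{ij}w_j\,(\hat\mu_{k+1,j}-\mu_{0,j})\,T_{r,j}g_j.$$
By Lemma A.1(a), the deterministic function $T_{r,j}g_j$ has oscillation at most $Ce^{-r/C}$.

The term of a deviating agent $j$ is at most $Cw_je^{-r/C}\le C\sigma e^{-r/C}$ in absolute value. The sum of the other terms has mean $O(\sigma e^{-r/C})$ by Lemma B.1(a). Its variance is $O(\sigma^2e^{-2r/C})$, by Lemma B.1(b) and $\sum_jw_j^2=\sigma^2$. Hence, for every $i$,
$$\|z_i(\boldsymbol\nu_r)-z_i(\boldsymbol\mu_r)\|_{L^2}\le C\sigma e^{-r/C}.\tag{6}$$

Assumption 1 gives $\|\boldsymbol\nu_{r+1}-\Gamma\boldsymbol\nu_r\|\le\Lambda\|z(\boldsymbol\nu_r)-z(\boldsymbol\mu_r)\|_w$. By Assumption 3,
$$\|\boldsymbol\nu_\ell-\Gamma^\ell\hat{\boldsymbol\mu}_{k+1}\|\le\sum_{r<\ell}\Lambda^2e^{-(\ell-r-1)/\Lambda}\,\|z(\boldsymbol\nu_r)-z(\boldsymbol\mu_r)\|_w.$$
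By (6) and Minkowski's inequality, the right side has $L^2$ norm at most $C\sigma\ell e^{-\ell/C}$. Combining this with (6) at $r=\ell$ gives the required bound. ∎

### B.2 Proof for Lemma 3.3

Drop the index $i$. Evaluate $Q^*$, $V^*$, $\bar\mu$ and the matrix $P=P_i^{\pi_i}$ at $z_i^{\boldsymbol\pi}$. Put $\omega_t=|z_i(\hat{\boldsymbol\mu}_t)-z_i^{\boldsymbol\pi}|+\sigma$. Proposition 3.2 gives $\|\sum_{t<n}\omega_t\|_{L^2}\le Cn\xi$.

Fix a pair $(s,a)$. Let $p=\pi_i(a|s)$, $I_t=\mathbf 1\{s_t=s,a_t=a\}$ and $n_{sa}=\sum_{t<n}I_t$. Since $p\ge\epsilon/|\mathcal A|$, we have $\sqrt{pn}\le Cpn\xi$.

*Visit counts.* By Lemma A.1(a), the function $h=\sum_{k\ge0}P^k(\mathbf 1_s-\bar\mu(s))$ is bounded by $C$. It solves $h-Ph=\mathbf 1_s-\bar\mu(s)$, so
$$\sum_{t<n}\big(\mathbf 1\{s_t=s\}-\bar\mu(s)\big)=h(s_0)-h(s_n)+\sum_{t<n}\big(h(s_{t+1})-Ph(s_t)\big).$$
The last summands are bounded by $C$. By Lemma B.1(a), their conditional means are $O(\omega_t)$. Splitting off the martingale part bounds the whole expression by $Cn\xi$ in $L^2$.

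Also, $n_{sa}-p\sum_t\mathbf 1\{s_t=s\}$ is a sum of martingale differences with total variance at most $pn$. Hence $\|n_{sa}/(pn)-\bar\mu(s)\|_{L^2}\le C\xi$. By Chebyshev's inequality,
$$\mathbb P\big(n_{sa}<pn/(2\Lambda)\big)\le C\xi^2.\tag{7}$$

*Bellman residuals.* Let $X_t=I_t\,(r_t+\gamma V^*(s_{t+1})-Q^*(s,a))$. Its conditional mean is $O(p\,\omega_t)$ by Lemma B.1(a), and $\mathbb EX_t^2\le Cp$. So $\|\sum_tX_t\|_{L^2}\le Cpn\xi$.

The empirical Bellman operator is a $\gamma$-contraction. When all counts are positive, it follows that
$$\|\hat Q-Q^*\|_\infty\le\frac1{1-\gamma}\max_{s,a}\frac{|\sum_tX_t|}{n_{sa}}.$$
Outside the events in (7), this contributes at most $C\xi^2$ to the mean square error. On those events the error is at most $1/(1-\gamma)$, and their total probability is at most $C\xi^2$. ∎

### B.3 Proof for Lemma 3.4

Against the others' policies, agent $i$ faces a finite MDP on $\mathcal S^N$. So one strategy is an optimal deviation from every starting state.

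Let agent $i$ follow $\pi_i$ before time $n$ and any strategy afterwards. Evaluate $V^*$ and $Q^*$ at $z_i^{\boldsymbol\pi}$. For $t\ge n$, Proposition 3.2 and Lemma B.1(a) give
$$\mathbb E\big[r_t+\gamma V^*(s_{t+1})-V^*(s_t)\big]=\mathbb E\big[Q^*(s_t,a_t)-V^*(s_t)\big]+O(\sigma+e^{-n/C}).$$
The expectation on the right is at most zero for every strategy. Under $\pi_i$ it is at least $-\Delta_i(\pi_i,z_i^{\boldsymbol\pi})$.

Multiply by $\gamma^{t-n}$ and sum over $t\ge n$. The left side becomes the expected discounted reward minus $\mathbb EV^*(s_n)$. The latter term is the same for the optimal deviation and for $\pi_i$. Subtracting the two identities proves the lemma. ∎

## C Proof for Theorem 3.5

All policies produced by the algorithm give each action probability at least $\epsilon/|\mathcal A|$. So Lemmas 3.3 and 3.4 apply in every epoch. Since $e^{-n/C}\le C\epsilon$, Lemma 3.4 shows that it suffices to bound the gaps $\Delta_i^m$.

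Let $\mathbb E_m$ denote expectation given the history at the start of epoch $m$. We use the notation of Section 2.3 with $\boldsymbol\pi=\boldsymbol\pi^m$ and $\boldsymbol\pi'=\boldsymbol\pi^{m+1}$. Let $U$ be the set of agents who revise, and put $\hat\pi_i=\mathrm{Soft}(\hat Q_i)$. The coins are independent of one another and of the data. Together with Lemmas A.1(d) and 3.3, this gives
$$\mathbb E_m\,w(U)^2\le\eta^2+\eta\sigma^2,\qquad\mathbb E_m\,\Delta_i(\hat\pi_i,z_i)\le C(\epsilon+\xi).\tag{8}$$

### C.1 Assortative Graphons

Put $\zeta=\epsilon+\sigma/\epsilon$. Since $n\ge\epsilon^{-5}$, we have $\xi\le\epsilon\zeta$.

*Step 1: descent.* Let $y_i=F_i(\hat\pi_i,z_i)-x_i$, so that $d_i=\mathbf 1_{i\in U}\,y_i$. Write $D=[d]$ and $[y]=-G+\mathrm{err}$. By (1) and Lemma A.1,
$$|\mathrm{err}|\le\frac C\epsilon\sum_iw_i\|\hat Q_i-Q^*_{i,z_i}\|_\infty.$$
Lemma 3.3 then gives $\mathbb E_m|\mathrm{err}|^2\le C\zeta^2$. Averaging first over the coins, and using $|y_ie_i|\le1$, we get
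$$\mathbb E_mD=\eta\,(-G+\mathbb E_m\mathrm{err}),\qquad\mathbb E_m|D|^2\le C\eta^2(|G|^2+\zeta^2)+\eta\sigma^2.\tag{9}$$
By Lemma 2.6 and Young's inequality,
$$\big\langle G,(I-\mathbf B)^{-1}\mathbb E_mD\big\rangle\le-\eta|G|^2/C+C\eta\zeta^2.$$

Insert these bounds and (8) into Proposition 2.7. Using $|G|\le1$, $\eta=c\epsilon$ and $\sigma^2/\epsilon\le\zeta^2$, we obtain
$$\mathbb E_m\Psi(\boldsymbol\pi^{m+1})-\Psi(\boldsymbol\pi^m)\le-\eta\Big(\frac1{C_2}-C_2c\Big)|G|^2+C_2\eta\zeta^2,$$
where $1\le C_2\le C$ does not depend on $c$.

Fix $c=1/(2C_2^2)$, and let $G_m$ be the value of $G$ in epoch $m$. Summing over $m$ and using $|\Psi|\le1$ and $M\ge\epsilon^{-3}$ gives
$$\frac1M\sum_{m<M}\mathbb E|G_m|^2\le C\Big(\frac1{\eta M}+\zeta^2\Big)\le C\zeta^2.\tag{10}$$

*Step 2: each agent keeps up with its exposure.* We have $\eta\sigma^2\le\eta^2\zeta^2/c$. So Lemma 2.5, (1) and (9) give
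$$\mathbb E_m\|z'-z\|_\infty\le C\eta\,(|G_m|+\zeta).$$
By Lemma A.1(c), $\Delta_i^{m+1}\le\Delta_i(\pi_i',z_i)+C\|z'-z\|_\infty$. With (8), this yields
$$\mathbb E_m\Delta_i^{m+1}\le(1-\eta)\Delta_i^m+C\eta\,(|G_m|+\zeta).$$
Sum over $m$ and divide by $\eta M$. By (10) and the Cauchy–Schwarz inequality,
$$\frac1M\sum_{m<M}\mathbb E\Delta_i^m\le\frac C{\eta M}+C\zeta\le C\zeta.$$
This proves part I.

### C.2 Cautious Agents

Here $n\ge\epsilon^{-3}$, so $\xi\le\sigma+\epsilon$. Proposition 2.8 and (8) give
$$\mathbb E_m\Phi(\boldsymbol\pi^{m+1})-\Phi(\boldsymbol\pi^m)\le-\eta\kappa^2\sum_iw_i\Delta_i^m+C\eta(\epsilon+\sigma).$$
Sum over $m$, and use $|\Phi|\le C$ and $M\ge\epsilon^{-2}$. We obtain
$$\frac1M\sum_{m<M}\sum_iw_i\,\mathbb E\Delta_i^m\le C\Big(\frac1{\eta M}+\epsilon+\sigma\Big)\le C(\epsilon+\sigma).$$
This proves part II. ∎
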